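# LIPSCHITZIAN REPARAMETERIZATION OF TAME MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: Lipschitz continuity, constraint qualifications, o-minimal structures, Kurdyka–Łojasiewicz inequality, Thom's condition.

## 1. INTRODUCTION

The solutions to a system of constraints with parameter $v\in R^d$ form a set

$$\Gamma(v)=\{x\in R^n\mid F(v,x)\in C,\ (v,x)\in D\}. \tag{1.1}$$

Rockafellar [15], extending work of Aubin [1], showed that a constraint qualification makes this set depend on $v$ in a Lipschitzian manner. Mordukhovich [11] later characterized such dependence exactly. When these tests fail, one would like to know whether the fault lies with the family of sets or only with the way it has been labeled. The solution to $x^3=v$ is not Lipschitzian in $v$, but it becomes so when $v$ is replaced by $w^3$. Can a change of parameter always do this, with the sets themselves and the metric on $R^n$ left untouched?

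Some restriction on the data is needed, as $x=v\sin(1/v)$ shows. We fix an o-minimal structure on the real field [6] and call a set, mapping or multifunction *definable*, or *tame*, if it or its graph belongs to the structure. Semialgebraic sets are the basic example.

For one parameter the answer is known. The Kurdyka–Łojasiewicz inequality [3, 9] says in effect that the sublevel sets of a definable function become Lipschitzian when the levels are relabeled [4]. Daniilidis and Drusvyatskiy [5] extended this to definable multifunctions of one real variable. For continuous single-valued mappings of several variables, the answer is contained in the triangulation theorems of Ohmoto and Shiota [12] and Pawłucki [13]. For multifunctions of several variables, Ioffe [8] obtains Lipschitzian behavior outside a lower-dimensional set of parameters, and Lee and Pham [10] obtain Hölder estimates in the semialgebraic case. Our aim is a Lipschitzian estimate that holds across the exceptional parameters too.

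Throughout, $V\subset R^d$ is a nonempty compact definable set, and $\Gamma:V\rightrightarrows R^n$ is definable and of closed graph. Neighborhoods are relative to the parameter set, $B$ is the closed unit ball, and $d_\Gamma(v,x)=\operatorname{dist}(x,\Gamma(v))$. As in [1, 15], $\Gamma$ is *pseudo-Lipschitzian* at $(\bar v,\bar x)\in\operatorname{gph}\Gamma$ with modulus $\lambda$ if, for some neighborhood $X$ of $\bar x$,

$$\Gamma(v_1)\cap X\subset\Gamma(v_2)+\lambda|v_1-v_2|B\quad\text{for all } v_1,v_2\text{ near }\bar v. \tag{1.2}$$

It is *sub-Lipschitzian* at $\bar v$ if $\Gamma(\bar v)\ne\emptyset$ and each compact $X$ satisfies (1.2) for some $\lambda$. It is *lower semicontinuous* at $(v,x)\in\operatorname{gph}\Gamma$ if $d_\Gamma(v',x)\to0$ as $v'\to v$. We say that it is lower semicontinuous *around* a point if this holds at all nearby points of the graph, and simply lower semicontinuous if it holds on the whole graph.

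A *reparameterization* of $V$ will be a definable mapping $\varphi$ from a compact polyhedron $P\subset R^d$ onto $V$ which is a uniform limit of homeomorphisms from $P$ onto $V$. (Polyhedra need not be convex.) For intervals this is a continuous monotone change of variable, with pauses allowed.

Section 2 develops the differential inequalities on which the paper rests. Section 3 contains the two main results.

First, for every $\Gamma$ as above and every finite $p$, there is a $C^p$ reparameterization $\varphi$ such that $\Gamma\circ\varphi$ is pseudo-Lipschitzian over every point around which $\Gamma$ is lower semicontinuous (theorem 3.5). At such points with parameter interior to $P$, it even satisfies the Clarke tangent cone condition of [1, 15]. Without any lower semicontinuity, $\Gamma\circ\varphi$ has on bounded sets the uniform upper Lipschitzian property that Robinson [14] proved for polyhedral multifunctions.

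Second, $\varphi$ can be taken to be a homeomorphism if and only if the normals to the sets $\Gamma(v)$ satisfy a condition of Thom's type (theorem 3.7).

In Section 4 we show that this condition holds when $d=1$, when $\Gamma$ is convex-valued and lower semicontinuous, and when, for each $v$, the constraint qualification for a definable system (1.1) fails at only finitely many $x$. It can fail for a single polynomial inequality with two parameters. We also determine which definable $C^1$ mappings into $R^m$ satisfy a vector form of the Kurdyka–Łojasiewicz inequality on a bounded open definable set.

## 2. DIFFERENTIAL INEQUALITIES ON DEFINABLE SETS

We use the standard facts about definable sets [6]: dimension theory, definable choice, triangulation, the definable Tietze theorem, and $C^1$ cell decomposition. In such a decomposition each cell projects submersively onto a cell in the space of the leading coordinates. We also use *uniform monotonicity*: for a definable family of functions on an interval, there is a bound on the number of points that must be removed to make a member $C^1$ and monotone on each remaining subinterval.

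An *arc* in a definable set $X$ is a definable mapping $\gamma$ from a bounded open interval into $X$. It need not be continuous, but it is $C^1$ outside a finite set. For definable mappings $a,b,f$ on $X$, the statement

$$|\langle a,db\rangle|\le|df|\quad\text{on }X$$

means that every arc $\gamma$ in $X$ satisfies

$$|\langle a(\gamma(t)),(b\circ\gamma)'(t)\rangle|\le|(f\circ\gamma)'(t)|$$

for all but finitely many $t$. Other relations among differentials are read in the same way.

Such a relation can be checked separately on the members of a finite definable cover of $X$, and it survives the substitution of any definable mapping. A bound by a constant times $|df_1|+\dots+|df_k|$ gives a bound by $|df|$, with $f$ a multiple of $(f_1,\dots,f_k)$. The relation $\langle a,db\rangle=0$ can also be checked locally on $X$.

LEMMA 2.1. Let $X\subset R^m\times R^m$ be definable, with points $(b,a)$. Take a $C^1$ cell decomposition compatible with $X$. Then $\langle a,db\rangle=0$ on $X$ if and only if, for every $(b,a)\in X$, the vector $a$ is orthogonal at $b$ to the cell of $R^m$ containing $b$.

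*Proof.* Sufficiency is seen by dividing an arc among the cells. For necessity, lift a tangent vector at $b$ to a tangent vector to the cell through $(b,a)$. The lift is the velocity of a $C^1$ arc in that cell. Along this arc $\langle a,b'\rangle$ is continuous and vanishes outside a finite set, so it vanishes everywhere. ■

In the next three results $X$ lies in $R^d\times R^m\times R^m$. We write its points as $(v,a,b)$ and put

$$\pi(v,a,b)=v,\qquad X_v=X\cap\pi^{-1}(v),\qquad \omega=\langle a,db\rangle .$$

The sets $X_v$ are the *fibers* of $X$. A *section* is a mapping $\sigma$ on $\pi(X)$ with $\sigma(v)\in X_v$.

LEMMA 2.2. Let $X$ be bounded and definable, with $\omega=0$ on each fiber. Then there are definable sections $\sigma_i(v)=(v,a_i(v),b_i(v))$, $i=1,\dots,d$, such that

$$|\omega|\le2\sum_{i=1}^d|\langle a_i(v),db_i(v)\rangle|\quad\text{on }X. \tag{2.1}$$

In particular, $|\omega|\le|dg(v)|$ on $X$ for some bounded definable mapping $g$ on $R^d$, possibly discontinuous.

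*Proof.* We argue by induction on $k=\dim\pi(X)$. If $\pi(X)$ is finite, then $\omega=0$ on $X$ and any sections will do. Otherwise take a $C^1$ cell decomposition compatible with $X$. Let $S\subset\pi(X)$ be a cell of dimension $k$, identified by a coordinate projection with an open subset of $R^k$.

Each cell of $X$ over $S$ projects submersively onto $S$. As in lemma 2.1, $\omega$ annihilates the tangent vectors to its fibers. Hence there is a definable mapping $\zeta$, with values in $R^k$, such that

$$\omega=\langle\zeta,dv\rangle\quad\text{on }X\cap\pi^{-1}(S). \tag{2.2}$$

We claim that the set $S_\infty$ of $v\in S$ for which $\zeta(X_v)$ is unbounded has dimension less than $k$. If not, some coordinate $\zeta_j$ is unbounded on $X_v$ for every $v$ in an open set. That set includes a segment $v(t)=v_0+te_j$, $0<t<\varepsilon$. Choose definably

$$\gamma_s(t)\in X_{v(t)}\quad\text{with}\quad|\zeta_j(\gamma_s(t))|\ge s\qquad(s>0).$$

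By (2.2), the integral of $|\omega|$ along $\gamma_s$ is at least $\varepsilon s$. But $X$ is bounded, so uniform monotonicity bounds this integral independently of $s$. This proves the claim.

For $v\in S\setminus S_\infty$, let $r\le d$ be the dimension of the span of $\zeta(X_v)$. Choose $\sigma_1(v),\dots,\sigma_r(v)\in X_v$ so that the vectors $\zeta(\sigma_i(v))$ span a parallelepiped whose $r$-dimensional volume is at least half the supremum of such volumes. Choose the other $\sigma_i(v)$ arbitrarily in $X_v$. All this can be done definably. By Cramer's rule, every element of $\zeta(X_v)$ is a linear combination of the $\zeta(\sigma_i(v))$ with coefficients in $[-2,2]$. Applying (2.2) to an arc $\gamma$ and to the arcs $\sigma_i\circ\pi\circ\gamma$ gives (2.1) over $S\setminus S_\infty$.

After this has been done for each $S$, what remains of $\pi(X)$ has dimension less than $k$, and the induction hypothesis applies to the part of $X$ above it. For the last assertion, take $g$ to be a multiple of $(b_1,\dots,b_d)$, extended by zero. ■

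The next theorem determines when $g$ can be made continuous. It is the main step of the paper.

THEOREM 2.3. Let $X$ be bounded and definable. The following are equivalent:

(a) $\omega=0$ on each fiber of $\operatorname{cl}X$;

(b) $|\omega|\le|df(v)|$ on $X$ for some continuous definable mapping $f$ from $R^d$ to a Euclidean space.

*Proof.* (b) $\Rightarrow$ (a). Let $\gamma(t)=(\bar v,a(t),b(t))$ be an arc in a fiber of $\operatorname{cl}X$, and let $I$ be a compact interval on which it is $C^1$. For $0<s<1$ choose definably

$$\gamma_s(t)=(v_s(t),a_s(t),b_s(t))\in X\quad\text{with}\quad|\gamma_s(t)-\gamma(t)|\le s .$$

There is a number $K$, independent of $s$, such that $I$ splits into at most $K$ intervals inside which all coordinates of $\gamma_s$ and $f\circ v_s$ are $C^1$ and monotone. Thus $\int_I|b_s'|$ stays bounded. Since $f$ is continuous at $\bar v$, we also have $\int_I|(f\circ v_s)'|\to0$ as $s\to0$. By (b), therefore, $\int_I\langle a_s,b_s'\rangle\to0$. On the other hand,

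$$\int_I\langle a_s,b_s'\rangle-\int_I\langle a,b'\rangle=\int_I\langle a_s-a,b_s'\rangle+\int_I\langle a,(b_s-b)'\rangle .$$

The first term on the right is $O(s)$. So is the second, by integration by parts on each of the at most $K$ intervals. Hence $\int_I\langle a,b'\rangle=0$. As $I$ was arbitrary, (a) follows.

(a) $\Rightarrow$ (b). We may replace $X$ by its closure. Put $W=\pi(X)$ and argue by induction on $\dim W$. When $W$ is finite, $f=0$ will do. In general, (2.1) shows that it is enough to treat each of the compact sets $\operatorname{cl}\sigma_i(W)\subset X$. We therefore assume that $X=\operatorname{cl}\sigma(W)$ for a definable section $\sigma$.

There is a closed definable $Z\subset W$ with $\dim Z<\dim W$ such that $\sigma$ is continuous on $W\setminus Z$. Then

$$X_v=\{\sigma(v)\}\quad\text{for all }v\in W\setminus Z. \tag{2.3}$$

Over any compact definable subset of $W\setminus Z$, we get (b) from a continuous extension of a multiple of $b\circ\sigma$. It remains to treat a neighborhood of $Z$, assuming $Z\ne\emptyset$.

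Let $Y=X\cap\pi^{-1}(Z)$. The induction hypothesis gives a continuous definable $f_1$ with $|\omega|\le|df_1(v)|$ on $Y$. A triangulation of the pair $(X,Y)$ gives a continuous definable retraction $r$ of a neighborhood of $Y$ in $X$ onto $Y$. By compactness, for small $\varepsilon>0$ this neighborhood includes

$$X_\varepsilon=X\cap\pi^{-1}(W_\varepsilon),\qquad W_\varepsilon=\{v\in W\mid\operatorname{dist}(v,Z)\le\varepsilon\}.$$

Put $\bar a=a\circ r$ and $\bar b=b\circ r$. On $X_\varepsilon$ we have the identity

$$\omega=\langle\bar a,d\bar b\rangle+\langle a,d(b-\bar b)\rangle-\langle\bar b,d(a-\bar a)\rangle+d\langle a-\bar a,\bar b\rangle . \tag{2.4}$$

Because $r$ carries arcs in $X_\varepsilon$ to arcs in $Y$, the first term is bounded in absolute value by $|d(f_1\circ\pi\circ r)|$. The coefficients $a$ and $\bar b$ are bounded. It follows that $|\omega|$ is at most a constant times $|dG|$ on $X_\varepsilon$, where

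$$G=\big(f_1\circ\pi\circ r,\ b-\bar b,\ a-\bar a,\ \langle a-\bar a,\bar b\rangle\big).$$

The mapping $G$ is continuous, and it is constant on each fiber. Indeed, it equals $(f_1(v),0,0,0)$ over $v\in Z$, and the other fibers are singletons by (2.3). Since $X_\varepsilon$ is compact, $G=f_2\circ\pi$ for a continuous definable $f_2$ on $W_\varepsilon$. Extend $f_2$ continuously and definably to $R^d$, and combine it with the mapping already obtained over $\{v\in W\mid\operatorname{dist}(v,Z)\ge\varepsilon\}$. ■

COROLLARY 2.4. Let $d=1$, and let $X$ be bounded and definable with $\omega=0$ on each fiber. Then $\omega=0$ on each fiber of $\operatorname{cl}X$.

*Proof.* The mapping $g$ in lemma 2.2 has finitely many discontinuities, with finite one-sided limits at each. Subtracting a step function makes it continuous without changing $dg$. Apply theorem 2.3. ■

With several parameters the discontinuities of $g$ cannot be subtracted away. They can, however, be reduced to jumps between continuous mappings.

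THEOREM 2.5. Let $V$ be compact and definable, and let $g:V\to R^l$ be bounded and definable. Then there are a definable $c:V\to V$, which is a uniform limit of homeomorphisms of $V$, and continuous definable $g_1,\dots,g_k:V\to R^l$ such that

$$g(c(v))\in\{g_1(v),\dots,g_k(v)\}\quad\text{for all }v\in V. \tag{2.5}$$

In particular, $|d(g\circ c)|\le|df|$ on $V$ for the continuous mapping $f=(g_1,\dots,g_k)$.

*Proof.* Call a mapping of $V$ into itself *admissible* if it is definable and a uniform limit of homeomorphisms of $V$. Admissible mappings are continuous and surjective, and their compositions are admissible. We first prove the following.

$(*)$ If $Z\subset V$ is closed and definable, and $e:V\setminus Z\to R^l$ is bounded, continuous and definable, then there are an admissible $c$ and a continuous definable $e'$ on $V$ such that $e(c(v))=e'(v)$ whenever $c(v)\notin Z$.

Let $E$ be the closure of the graph of $e$, let $\pi:E\to V$ be the projection, and let $E_0=\pi^{-1}(Z)$. Then $E$ is compact, and $\pi$ maps $E\setminus E_0$ homeomorphically onto $V\setminus Z$. Identify $(E,E_0)$ with the barycentric subdivision of a definable triangulation of this pair. Let $\tau$ be affine on each simplex, with value $0$ at the vertices in $E_0$ and $1$ at the other vertices. Then $\tau^{-1}(0)=E_0$.

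A point where $\tau=t\in(0,1)$ has a unique expression $(1-t)q_0+tq_1$, with $q_0,q_1$ in a common simplex, $\tau(q_0)=0$ and $\tau(q_1)=1$. For a continuous nondecreasing surjection $\theta:[0,1]\to[0,1]$, define

$$m_\theta((1-t)q_0+tq_1)=(1-\theta(t))q_0+\theta(t)q_1,$$

and let $m_\theta$ be the identity where $\tau$ is $0$ or $1$. This is a continuous mapping of $E$ into itself which fixes $E_0$ pointwise. Since $V$ is a quotient of the compact disjoint union of $E$ and $Z$, there is a continuous $c_\theta:V\to V$, equal to the identity on $Z$, with $c_\theta\circ\pi=\pi\circ m_\theta$. It is a homeomorphism when $\theta$ is, and it depends continuously on $\theta$ for the uniform norms. Hence $c=c_\theta$ is admissible for $\theta(t)=\max\{0,2t-1\}$.

If $c(v)\notin Z$, then $v$ lies in the compact set $\pi(\{\tau\ge1/2\})\subset V\setminus Z$. On this set let $e'(v)$ be the $R^l$-component of $m_\theta(\pi^{-1}(v))$. A continuous definable extension of $e'$ to $V$ proves $(*)$.

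Now choose closed definable sets $V=Z_0\supset Z_1\supset\dots\supset Z_k=\emptyset$ such that the restriction of $g$ to each $Z_j\setminus Z_{j+1}$ is continuous. Suppose we have an admissible $c_j$ and continuous definable $g_1,\dots,g_j$ with

$$g(c_j(v))\in\{g_1(v),\dots,g_j(v)\}\quad\text{whenever }c_j(v)\notin Z_j .$$

For $j=0$ the identity will do. Extend the restriction of $g$ to $Z_j\setminus Z_{j+1}$ to a bounded continuous definable $\tilde g$ on $V\setminus Z_{j+1}$. Apply $(*)$ to $Z=c_j^{-1}(Z_{j+1})$ and $e=\tilde g\circ c_j$. Then $c_{j+1}=c_j\circ c$ and the list $g_1\circ c,\dots,g_j\circ c,e'$ have the same property for $j+1$. At $j=k$ we reach (2.5). ■

*Remark* 2.6. For $d=1$, lemma 2.2 selects a single, nearly fastest point from each fiber. This is the talweg method of [5, 9]. The choice of several points by a nearly maximal determinant is Auerbach's classical device. The mappings in $(*)$ come from the usual collapse of a regular neighborhood.

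## 3. CHANGES OF PARAMETER THAT PRODUCE LIPSCHITZ CONTINUITY

Section 2 will let us bound the motion of a multifunction by that of a continuous single-valued mapping. To the latter we apply the following result. A mapping on a polyhedron is said to be of class $C^p$ if it has a definable $C^p$ extension to an open neighborhood.

THEOREM 3.1. (Pawłucki [13].) Let $V\subset R^d$ be compact and definable, let $f:V\to R^l$ be continuous and definable, and let $p$ be a positive integer. Then there are a finite simplicial complex in $R^d$, with union $P$, and a definable homeomorphism $h:P\to V$ such that $h$ and $f\circ h$ are of class $C^p$, and $h$ is a $C^p$ embedding on each open simplex. Given finitely many definable subsets of $V$, one can arrange that their inverse images are unions of open simplices.

A unit vector $u$ is a *proximal normal* to a closed set at $x$ if $x$ is a nearest point of the set to $x+tu$ for some $t>0$. Then $\langle u,x'-x\rangle\le|x'-x|^2/(2t)$ for all $x'$ in the set. Let

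$$\Pi(\Gamma)=\{(v,x,u)\mid x\in\Gamma(v),\ u\text{ a unit proximal normal to }\Gamma(v)\text{ at }x\}.$$

This set is definable. On each of its fibers over $V$ we have $\langle u,dx\rangle=0$, because a proximal normal is orthogonal to every differentiable curve passing through $x$ within the set. We shall say that $\Gamma$ satisfies *condition* (T) if this orthogonality survives passage to the limit:

$$\langle u,dx\rangle=0\quad\text{on each fiber of }\operatorname{cl}\Pi(\Gamma). \tag{T}$$

By lemma 2.1, this means that each $\Gamma(v)$ can be partitioned into finitely many definable $C^1$ manifolds so that all limits of unit proximal normals to $\Gamma(v')$ at $x'$, as $(v',x')\to(v,x)$, are orthogonal to the manifold through $x$. It is thus a version of Thom's $a_f$ condition (cf. [7, 17]) for the projection of $\operatorname{gph}\Gamma$ on $V$.

LEMMA 3.2. There is a bounded definable mapping $g$ on $V$ such that

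$$|\langle u,dx\rangle|\le(1+|x|^2)\,|dg(v)|\quad\text{on }\Pi(\Gamma). \tag{3.1}$$

If $\Gamma$ satisfies (T), then $g$ can be taken to be continuous.

*Proof.* Let $b(x)=(x,1)/(1+|x|^2)\in R^{n+1}$. Since inversion is conformal, $(1+|x|^2)\nabla b(x)$ is a linear isometry of $R^n$ into $R^{n+1}$. Hence $a=(1+|x|^2)\nabla b(x)u$ is a unit vector, and

$$\langle a,db\rangle=\langle u,dx\rangle/(1+|x|^2).$$

The image $X$ of $\Pi(\Gamma)$ under the injection $(v,x,u)\to(v,a,b)$ is bounded, so lemma 2.2 gives (3.1). Points of $\operatorname{cl}X$ with $b\ne0$ are images of points of $\operatorname{cl}\Pi(\Gamma)$, while $db=0$ on the part where $b=0$. Under (T), therefore, theorem 2.3 applies. ■

LEMMA 3.3. Let $P$ be a compact triangulated polyhedron. Let $\Delta:P\rightrightarrows R^n$ be definable and of closed graph, and suppose that for some constant $\mu$

$$|\langle u,dx\rangle|\le\mu(1+|x|^2)\,|dw|\quad\text{on }\Pi(\Delta), \tag{3.2}$$

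where $w$ denotes the parameter. Then there is a constant $\lambda$ with the following properties.

(a) If $\Delta$ is lower semicontinuous around $(\bar w,\bar x)\in\operatorname{gph}\Delta$, it is pseudo-Lipschitzian there with modulus $\lambda(1+|\bar x|^2)$.

(b) If the restriction of $\Delta$ to each open simplex is lower semicontinuous, then for every $\bar w\in P$ and $\rho\ge0$

$$\Delta(w)\cap\rho B\subset\Delta(\bar w)+\lambda(1+\rho^2)|w-\bar w|B\quad\text{for all }w\text{ near }\bar w. \tag{3.3}$$

*Proof.* As in [15, theorem 2.3], we work with the distance function. Fix $y\in R^n$ and an arc $w(t)$ in $P$, and put $\delta(t)=d_\Delta(w(t),y)$. Where $\delta$ is finite, choose definably a nearest point $x(t)\in\Delta(w(t))$ to $y$. Where also $\delta>0$, the vector $u=(y-x)/\delta$ is a unit proximal normal and $\delta'=-\langle u,x'\rangle$. Thus, with finitely many exceptions,

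$$|\delta'(t)|\le\mu(1+|x(t)|^2)\,|w'(t)|\quad\text{wherever }\delta(t)<\infty. \tag{3.4}$$

There is a constant $\kappa\ge1$ such that any two sufficiently close points of $P$ are joined in $P$ by a polygonal path of length at most $\kappa$ times their distance. Take $\lambda=3\kappa\mu$, and note that $1+(\rho+1)^2\le3(1+\rho^2)$.

(a) As $(w,y)\to(\bar w,\bar x)$ we have $d_\Delta(w,y)\to0$. For $(w,y)$ near $(\bar w,\bar x)$, therefore, every nearest point $x\in\Delta(w)$ to $y$ satisfies $|x-\bar x|\le1$, and $\Delta$ is lower semicontinuous at $(w,x)$. The inequality $d_\Delta(w',y)\le d_\Delta(w',x)+|x-y|$ shows that $d_\Delta(\cdot,y)$ is upper semicontinuous at $w$. It is lower semicontinuous because the graph is closed. We may thus integrate (3.4) along polygonal paths and obtain

$$|d_\Delta(w_1,y)-d_\Delta(w_2,y)|\le\lambda(1+|\bar x|^2)|w_1-w_2|$$

for $w_1,w_2$ near $\bar w$ and $y$ near $\bar x$. Taking $y\in\Delta(w_1)$ gives (a).

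(b) If $w$ is near enough to $\bar w$, the points $w(t)=w+t(\bar w-w)$, $0\le t<1$, lie in a single open simplex. Take $y\in\Delta(w)\cap\rho B$. The function $\min\{\delta,1\}$ vanishes at $0$, is continuous on $[0,1)$ by the argument just given, and is lower semicontinuous at $1$. By (3.4), its derivative is bounded by $\lambda(1+\rho^2)|w-\bar w|$. When this bound is less than $1$, it is also a bound for $\delta(1)$, which proves (3.3). ■

LEMMA 3.4. Let $\psi$ be a continuous definable mapping from $V$ to a Euclidean space, let $O\subset R^d\times R^n$ be bounded, open and definable, and let $\mu\ge0$. Suppose that for each $(v,x)\in O\cap\operatorname{gph}\Gamma$

$$d_\Gamma(v,x')\le\mu|\psi(v')-\psi(v)|\quad\text{for all }(v',x')\in\operatorname{gph}\Gamma\text{ near }(v,x). \tag{3.5}$$

Then $\langle u,dx\rangle=0$ on each fiber of the part of $\operatorname{cl}\Pi(\Gamma)$ lying over $O$.

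*Proof.* Consider an arc $(v,x,u)$ in $\Pi(\Gamma)$ over $O$, and a point $t$ where it and $\psi\circ v$ are differentiable. Let $y(s)$ be a nearest point of $\Gamma(v(t))$ to $x(t+s)$. By (3.5),

$$|y(s)-x(t+s)|\le\mu|s|\,|(\psi\circ v)'(t)|+o(s).$$

In particular $y(s)-x(t)=O(s)$, so that $\langle u(t),y(s)-x(t)\rangle\le O(s^2)$. Consequently

$$s\langle u(t),x'(t)\rangle\le\mu|s|\,|(\psi\circ v)'(t)|+o(s).$$

Both signs of $s$ are allowed. Hence $|\langle u,dx\rangle|\le\mu|d\psi(v)|$ on the part of $\Pi(\Gamma)$ over $O$. Extend $\psi$ continuously and definably to $R^d$ and apply theorem 2.3. ■

THEOREM 3.5. Let $V\subset R^d$ be compact and definable, let $\Gamma:V\rightrightarrows R^n$ be definable and of closed graph, and let $p$ be a positive integer. Then there are a reparameterization $\varphi:P\to V$ of class $C^p$ and a constant $\lambda$ such that $\Delta=\Gamma\circ\varphi$ has the following properties.

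(a) The estimate (3.3) holds for every $\bar w\in P$ and $\rho\ge0$.

(b) If $\bar x\in\Delta(\bar w)$ and $\Gamma$ is lower semicontinuous around $(\varphi(\bar w),\bar x)$, then $\Delta$ is pseudo-Lipschitzian at $(\bar w,\bar x)$ with modulus $\lambda(1+|\bar x|^2)$.

(c) If in (b) also $\bar w\in\operatorname{int}P$, then the Clarke tangent cone to $\operatorname{gph}\Delta$ at $(\bar w,\bar x)$ includes the graph of a linear transformation $A:R^d\to R^n$.

If $\Gamma$ satisfies (T), then $\varphi$ can be chosen to be a homeomorphism.

*Proof.* Take $g$ from lemma 3.2. If (T) holds, take $g$ continuous, let $c$ be the identity, and put $f=g$. Otherwise take $c$ and $f$ from theorem 2.5. In either case

$$|\langle u,dx\rangle|\le(1+|x|^2)\,|df(v)|\quad\text{on }\Pi(\Gamma\circ c).$$

Apply theorem 3.1 to the continuous mapping $(f,c)$, obtaining $h_1:P_1\to V$. The derivative of $f\circ h_1$ is bounded on $P_1$, so $\Delta_1=\Gamma\circ c\circ h_1$ satisfies (3.2). By lemma 3.3, it is pseudo-Lipschitzian at every point around which it is lower semicontinuous.

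We make one more change of parameter. Let $G=\operatorname{gph}\Delta_1$, and consider the set of pairs $(q,\nu)$ with $\nu$ a unit proximal normal to $G$ at $q$. Its closure $N$ consists of the pairs with $\nu$ a unit limiting normal [16, 6.18]. Theorem 2.3, applied to bounded pieces with a constant parameter and $f=0$, shows that $\langle\nu,dq\rangle=0$ on $N$. Take a $C^1$ cell decomposition compatible with $N$ whose induced decompositions are compatible with $G$ and $P_1$.

Each cell of $G$ projects submersively onto a cell $S$ of $P_1$. In particular, the restriction of $\Delta_1$ to each $S$ is lower semicontinuous. Furthermore, if $(w,x)\in G$ and $w\in S$, there is a linear $L:T_wS\to R^n$ whose graph is tangent to the cell through $(w,x)$. Lemma 2.1 gives

$$\langle z,\eta\rangle+\langle u,L\eta\rangle=0 \tag{3.6}$$

for every $\eta\in T_wS$ and every limiting normal $(z,u)$ to $G$ at $(w,x)$. (This is the projection formula of [3].)

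Apply theorem 3.1 on $P_1$, compatibly with the cells $S$, to the mapping whose components are the functions $\operatorname{dist}(\cdot,S)$. Let $h:P\to P_1$ be the resulting homeomorphism, and put

$$\varphi=c\circ h_1\circ h .$$

This is a reparameterization of class $C^p$, and it is a homeomorphism when $c$ is the identity. Since $h$ has a bounded derivative, $\Delta=\Delta_1\circ h$ satisfies (3.2). Its restriction to each open simplex is lower semicontinuous, and lower semicontinuity around a point passes from $\Gamma$ to $\Delta_1$ and $\Delta$. Lemma 3.3 now gives (a) and (b).

For (c), put $w=h(\bar w)$ and $H=\nabla h(\bar w)$, and let $S$ be the cell containing $w$. The differentiable function $\operatorname{dist}(h(\cdot),S)$ attains its minimum $0$ at the interior point $\bar w$. Hence $\operatorname{dist}(h(\bar w+t\eta),S)=o(t)$ for every $\eta\in R^d$, and the range of $H$ lies in $T_wS$. We can therefore define $A=LH$, with $L$ as in (3.6) at $(w,\bar x)$.

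By invariance of domain, $w\in\operatorname{int}P_1$. Since $\Delta_1$ is pseudo-Lipschitzian at $(w,\bar x)$, no limiting normal to $G$ there has the form $(z,0)$ with $z\ne0$ [16, theorem 9.40]. This is the qualification needed for the inverse image rule [16, theorem 6.14]. By that rule, every limiting normal to $\operatorname{gph}\Delta$ at $(\bar w,\bar x)$ has the form $(H^Tz,u)$, with $(z,u)$ a limiting normal to $G$ at $(w,\bar x)$. By (3.6), all these vectors are orthogonal to the graph of $A$. The Clarke tangent cone is the polar of the limiting normal cone [16, theorem 6.28], so (c) follows. ■

COROLLARY 3.6. Let $V$ and $\Gamma$ be as in theorem 3.5, with $\Gamma$ nonempty-valued. The following are equivalent:

(a) $\Gamma$ is lower semicontinuous;

(b) for some reparameterization $\varphi:P\to V$, the multifunction $\Gamma\circ\varphi$ is sub-Lipschitzian at every point of $P$.

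If also $\operatorname{gph}\Gamma$ is bounded, then $\Gamma\circ\varphi$ in (b) is Lipschitzian on $P$ for the Hausdorff metric.

*Proof.* (a) $\Rightarrow$ (b) and the last assertion follow from theorem 3.5(b), the compactness of $P$, and [15, theorems 2.1, 2.2 and remark 2.6].

(b) $\Rightarrow$ (a). Let $v_k\to v$ and $x\in\Gamma(v)$, and write $v_k=\varphi(w_k)$. Every subsequence of $(w_k)$ has a further subsequence converging to some $w$ with $\varphi(w)=v$. Along it, $d_\Gamma(v_k,x)=d_{\Gamma\circ\varphi}(w_k,x)\to0$. ■

THEOREM 3.7. Let $V\subset R^d$ be compact and definable, and let $\Gamma:V\rightrightarrows R^n$ be definable and of closed graph. The following are equivalent:

(a) $\Gamma$ satisfies (T);

(b) the mapping $\varphi$ in theorem 3.5 can be chosen to be a homeomorphism;

(c) for some definable homeomorphism $\varphi$ of a compact set onto $V$, the multifunction $\Delta=\Gamma\circ\varphi$ satisfies (3.3) for all $\bar w$ and $\rho$, with $\lambda$ allowed to depend on $\rho$ but not on $\bar w$.

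If $\Gamma$ is lower semicontinuous, these are also equivalent to:

(d) for some definable homeomorphism $\varphi$ of a compact set onto $V$, the multifunction $\Gamma\circ\varphi$ is pseudo-Lipschitzian at every point of its graph.

*Proof.* Theorem 3.5 gives (a) $\Rightarrow$ (b). Clearly (b) implies (c), and it implies (d) when $\Gamma$ is lower semicontinuous. Under either (c) or (d), each point of $\operatorname{gph}\Gamma$ has a neighborhood $O$ on which (3.5) holds with $\psi=\varphi^{-1}$ and some $\mu$. Since (T) can be checked locally, lemma 3.4 gives (a). ■

*Remark* 3.8. Property (c) of theorem 3.5 implies the hypothesis of Aubin's criterion [15, corollary 3.4], namely that the Clarke tangent cone to the graph projects onto $R^d$. In fixed coordinates this hypothesis is far from necessary: it fails for $\Gamma(v)=\{|v|\}$ (cf. [15, remarks 3.9 and 3.13]). The implication (d) $\Rightarrow$ (b) supplies a converse for tame data. A definable multifunction of closed graph that is everywhere pseudo-Lipschitzian on $V$ satisfies the hypothesis at all interior parameters after composition with a single $C^p$ homeomorphism. This statement concerns the graph. A change of parameter does not restore the Mangasarian–Fromovitz condition for given constraint functions.

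*Remark* 3.9. The cellular form of the Yomdin–Gromov lemma [2] covers a bounded definable graph by finitely many triangular charts with bounded derivatives. These charts need not fit together into one change of parameter, and theorem 3.7 identifies the obstruction to having one that is invertible.

There are two further precedents. Sabbah [17] achieves Thom's condition for complex analytic morphisms by blowing up the base, a role played here by theorem 2.5. Shiota [18] triangulates proper Thom mappings by homeomorphisms of both source and target. Here no change of the variable $x$ is permitted.

## 4. CONSTRAINT SYSTEMS AND MAPPINGS

We now give cases where (T) can be verified, and examples where it fails.

THEOREM 4.1. Let $V\subset R^d$ be compact and definable, and let $\Gamma:V\rightrightarrows R^n$ be definable and of closed graph. Then (T) holds in each of the following cases:

(a) $d=1$;

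(b) $\Gamma$ is convex-valued and lower semicontinuous;

(c) for each $v\in V$, $\Gamma$ is pseudo-Lipschitzian at $(v,x)$ for all but finitely many $x\in\Gamma(v)$.

*Proof.* (a) Apply corollary 2.4 to bounded pieces of $\Pi(\Gamma)$.

(b) Let $(v_k,x_k,u_k)\in\Pi(\Gamma)$ converge to $(v,x,u)$. Any $y\in\Gamma(v)$ is a limit of points $y_k\in\Gamma(v_k)$, and convexity gives $\langle u_k,y_k-x_k\rangle\le0$. Hence $\langle u,y-x\rangle\le0$. Thus $\Pi(\Gamma)$ is closed, and (T) follows.

(c) Fix $v$. By lemma 3.4 with $\psi$ the identity, $\langle u,dx\rangle=0$ on the part of the fiber of $\operatorname{cl}\Pi(\Gamma)$ where $\Gamma$ is pseudo-Lipschitzian. On the rest of the fiber $x$ takes finitely many values, so $dx=0$. ■

COROLLARY 4.2. Let $\Gamma$ be given by (1.1), where $F$ is definable and locally Lipschitzian, and $C$ and $D$ are definable and closed. Let $V$ be compact and definable. Suppose that for each $v\in V$ the following constraint qualification holds at all but finitely many $x\in\Gamma(v)$:

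$$y\in N_C(F(v,x)),\quad(z,0)\in y\,\partial F(v,x)+N_D(v,x)\quad\Longrightarrow\quad y=0,\ z=0,$$

the normal cones and the generalized Jacobian being those of Clarke.

Then theorem 3.5 holds for the restriction of $\Gamma$ to $V$ with $\varphi$ a homeomorphism. If this restriction is nonempty-valued and lower semicontinuous, then $\Gamma\circ\varphi$ is everywhere sub-Lipschitzian.

*Proof.* By [15, theorem 3.2], $\Gamma$ is pseudo-Lipschitzian wherever the qualification holds. Apply theorems 4.1(c) and 3.5, and then [15, theorem 2.2]. ■

For instance, the corollary applies to the surfaces $x_1^3+v_1x_1+v_2+x_2x_3=0$. They vary lower semicontinuously, but are not sub-Lipschitzian at any point of the cusp $4v_1^3+27v_2^2=0$. The next example shows that the finiteness assumption cannot be dropped, even if homeomorphisms that are not definable are allowed.

*Example* 4.3. For $v$ in the closed unit disc of $R^2$, let

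$$\Gamma(v)=\{x\in R\mid(|v|^2x-v_1^2)^2\ge|v|^6\}.$$

Then $\Gamma(0)=R$. For $v\ne0$, the set $\Gamma(v)$ is the complement of the open interval with center $v_1^2/|v|^2$ and radius $|v|$. Thus $\Gamma$ is lower semicontinuous and of closed graph. Condition (T) fails, because the fiber of $\operatorname{cl}\Pi(\Gamma)$ over $0$ is $[0,1]\times\{-1,1\}$.

Suppose $\varphi$ is any homeomorphism between neighborhoods of $0$ in $R^2$, with $\varphi(0)=0$, such that $\Delta=\Gamma\circ\varphi$ is pseudo-Lipschitzian at $(0,1/2)$. Let $\lambda$ and $X=(1/2-2\varepsilon,1/2+2\varepsilon)$, with $\varepsilon<1/4$, be as in (1.2). For $w\ne0$ let $e(w)$ be the right endpoint of the gap in $\Delta(w)$. This is a continuous function.

If $w,w'$ are close to a given $w_0\ne0$ and $e(w)\le e(w')$, then $d_\Delta(w',e(w))=e(w')-e(w)$. Hence, near $0$, the function $e$ is locally Lipschitzian with modulus $\lambda$ on $e^{-1}(X)$. The image under $\varphi$ of a small circle $|w|=r$ winds around $0$, so it meets both coordinate axes. On that circle $e$ must therefore cross the whole interval $[1/2-\varepsilon,1/2+\varepsilon]$. This gives $2\varepsilon\le2\pi\lambda r$, which is false for small $r$.

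A pause removes the difficulty. Let $\varphi(w)=0$ for $|w|\le1$, and $\varphi(w)=(|w|-1)w/|w|$ for $1\le|w|\le2$. The center and the radius of the gap are then Lipschitzian functions of $w$ on the annulus, and $\Gamma\circ\varphi$ is sub-Lipschitzian everywhere.

We turn to mappings. Let $F:R^n\to R^m$ be definable and of class $C^1$, and call $x$ *critical* if $\operatorname{rank}\nabla F(x)<m$. Let $\Omega\subset R^n$ be bounded, open and definable, and let $V\subset R^m$ be a closed ball with $F(\Omega)$ in its interior. Call $\Sigma\subset V$ *exceptional* if it is closed, definable and nowhere dense, and contains $F(x)$ for each critical $x\in\Omega$. Such sets exist by the definable Sard theorem (cf. [8]). Put

$$C_\Sigma=\{(F(x),x,u)\mid x\in\Omega,\ F(x)\notin\Sigma,\ |u|=1,\ u\perp\ker\nabla F(x)\}.$$

THEOREM 4.4. For $F$, $\Omega$ and $V$ as just described, the following are equivalent:

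(a) there are an exceptional set $\Sigma$ and a definable homeomorphism $\psi$ of $V$ onto a subset of $R^m$, of class $C^1$ on $(\operatorname{int}V)\setminus\Sigma$, such that

$$|\nabla(\psi\circ F)(x)^Ty|\ge|y|\quad\text{for all }y\in R^m\text{ and }x\in\Omega\text{ with }F(x)\notin\Sigma; \tag{4.1}$$

(b) for some exceptional set $\Sigma$, one has $\langle u,dx\rangle=0$ on each fiber of $\operatorname{cl}C_\Sigma$.

Both hold if $m=1$, or if each level set of $F$ has only finitely many critical points in $\operatorname{cl}\Omega$.

*Proof.* (a) $\Rightarrow$ (b). If $(v,x,u)\in C_\Sigma$, then by (4.1) $u=\nabla(\psi\circ F)(x)^Ty$ for some $y$ with $|y|\le1$. Hence $|\langle u,dx\rangle|\le|d\psi(v)|$ on $C_\Sigma$, and theorem 2.3 gives (b).

(b) $\Rightarrow$ (a). Apply theorem 2.3 to $C_\Sigma$, and theorem 3.1 to the resulting $f$ on $V$. With $\psi=h^{-1}$ we obtain, for some $\mu>0$,

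$$|\langle u,dx\rangle|\le\mu|d\psi(v)|\quad\text{on }C_\Sigma .$$

Enlarge $\Sigma$ by the images of the simplices of dimension less than $m$. Outside $\Sigma$, the mapping $\psi$ is then a local $C^1$ diffeomorphism.

Given $(v,x,u)\in C_\Sigma$, let $x(t)=x+tu$, and let $u(t)$ be the normalized projection of $u$ on the orthogonal complement of $\ker\nabla F(x(t))$. For small $t$ this gives a continuous arc in $C_\Sigma$. Letting $t\to0$ in the inequality along it yields $1\le\mu|\nabla(\psi\circ F)(x)u|$. Thus all $m$ singular values of $\nabla(\psi\circ F)(x)$ are at least $1/\mu$, and $\mu\psi$ satisfies (4.1).

For the last assertion, note that $\langle u,dx\rangle=0$ on each fiber of $C_\Sigma$. When $m=1$, corollary 2.4 gives (b). In the other case, a point $(v,x,u)$ of $\operatorname{cl}C_\Sigma$ still has $u\perp\ker\nabla F(x)$ unless $x$ is critical, and this excludes only finitely many $x$ in each fiber. ■

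For $m=1$, (4.1) is the Kurdyka–Łojasiewicz inequality [9]. For open mappings one can also get a conclusion with no exceptional set.

COROLLARY 4.5. Let $F:R^n\to R^m$ be definable, open and of class $C^1$, with finitely many critical points on each level set. Let $V\subset R^m$ be a closed ball. Then there is a definable homeomorphism $\psi$ of $V$ onto a polyhedron in $R^m$ such that $\psi\circ F$ is metrically regular at every point of $F^{-1}(\operatorname{int}V)$, the critical points included.

*Proof.* The multifunction $F^{-1}$ is lower semicontinuous because $F$ is open. It is pseudo-Lipschitzian at $(F(x),x)$ for every noncritical $x$. Theorems 4.1(c) and 3.5 give a homeomorphism $\varphi$ with $F^{-1}\circ\varphi$ everywhere pseudo-Lipschitzian. For $\psi=\varphi^{-1}$ this multifunction is the inverse of $\psi\circ F$, so [16, theorem 9.43] applies. ■

*Example* 4.6. Openness alone is not enough. Consider the following variant of the classical examples of mappings that violate Thom's condition:

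$$F(x_1,x_2,x_3)=(x_1,\ x_2^3-x_1^2x_2x_3).$$

Its critical points are those with $x_2=0$ and $x_1x_3=0$. At each of them the second component reduces to $x_2^3$ as a function of $x_2$. It therefore changes sign, and the intermediate value theorem shows that $F$ is open.

For $s,t>0$, the point $x(s,t)=(s,st,3t^2)$ is not critical, and $e_3$ is orthogonal to $\ker\nabla F$ there. The mapping $(s,t)\to F(x(s,t))=(s,-2s^3t^3)$ is a local diffeomorphism, so it avoids any given exceptional $\Sigma$ for a dense set of $(s,t)$. If $0\in\Omega$, it follows that the fiber of $\operatorname{cl}C_\Sigma$ over $0$ contains the arc

$$x=(0,0,3t^2),\qquad u=e_3$$

for small $t>0$. Along this arc $\langle u,x'\rangle=6t\ne0$. By theorem 4.4, this open polynomial mapping satisfies no inequality (4.1) with definable $\psi$ on any neighborhood of the origin.
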